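# Tail probabilities for the eigenvalues of a random unitary matrix in Wasserstein metric

Claude

*Autonomous unpublished manuscript*

**Keywords:** circular unitary ensemble, optimal transport, Gumbel distribution, precise deviations, Tracy–Widom distribution

**Abstract.** Let $W_2$ be the quadratic Wasserstein distance between the uniform measure on the circle and the empirical spectral measure of a Haar distributed matrix from $\mathrm U(N)$ or $\mathrm{SU}(N)$. It is known that $N^2W_2^2-2\log N$ has a Gumbel limit law. We ask how far into the tails this law predicts the correct probability. For the event $N^2W_2^2\le x$, the relative error tends to zero when $x-\log N\to\infty$, and we find the correction factor that appears at $x=\log N+O(1)$, half of the typical value. On a logarithmic scale, the lower tail follows the prediction whenever $x\to\infty$. For the event $W_2>w$, we find the ratio of the true and the predicted probability up to an additive error $o(1)$, uniformly in $w$. The limiting ratio decreases from $1$ to $1/2$ on $[0,1/\sqrt2)$, and then drops to $0$ along the Tracy–Widom distribution function.

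## 1. Introduction

The eigenvalues of a random unitary matrix are much closer to being equally spaced than independent points on the circle, and the Wasserstein metric expresses this in a single number. The typical fluctuations of this number are well understood. This paper is about its atypical values: how likely is the spectrum to be far more even, or far less even, than usual?

Let $A$ be a Haar distributed matrix from $\mathrm U(N)$ or $\mathrm{SU}(N)$. Let $\mu_A$ be the empirical measure of its eigenvalues, and $\lambda_{\mathbb T}$ the uniform probability measure on the unit circle. We write $W_2=W_2(\mu_A,\lambda_{\mathbb T})$ for their quadratic Wasserstein distance with respect to arc length. Borda [4] computed the mean and the variance of $W_2^2$, and obtained a limit law that can be written as
$$\Pr(N^2W_2^2\le x)=\exp\big(-Ne^{1-x/2}\big)+o(1)\qquad\text{uniformly in }x\in\mathbb R.\tag{1}$$
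The same law follows from results of Bao and He [3], and of Aguirre, Soshnikov and Sumpter [1].

Formula (1) determines a tail probability only in the window $x=2\log N+O(1)$, whereas $N^2W_2^2$ takes values from $\pi^2/3$ to $\pi^2N^2/3$. Our first theorem shows that the Gumbel prediction stays accurate until $x$ falls to half of its typical value, where the probability is $\exp(-c\sqrt N)$. Throughout, $\delta=1/300$; this value has not been optimized.

**Theorem 1.** *Let $A$ be Haar distributed on $\mathrm U(N)$ or $\mathrm{SU}(N)$, and let $N\to\infty$.*

*(i) Uniformly in $x\ge(1-\delta)\log N$,*
$$\Pr(N^2W_2^2\le x)=(1+o(1))\exp\Big(-Ne^{1-x/2}-\frac43Ne^{2-x}\Big).$$

*(ii) If $x\to\infty$ and $x-2\log N\to-\infty$, then*
$$\log\Pr(N^2W_2^2\le x)=-(1+o(1))Ne^{1-x/2}.$$

At $x=\log N+y$, the true probability is thus asymptotic to $\exp(-\frac43e^{2-y})$ times the predicted one. In part (ii), $x$ may grow arbitrarily slowly.

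In the upper tail the prediction survives much longer, and fails in a different way. Let $F_{\mathrm{TW}}$ be the GUE Tracy–Widom distribution function, and let $y^+=\max\{y,0\}$.

**Theorem 2.** *Let $A$ be Haar distributed on $\mathrm U(N)$ or $\mathrm{SU}(N)$. As $N\to\infty$, uniformly in $w\ge0$,*
$$\frac{\Pr(W_2>w)}{1-\exp(-Ne^{1-N^2w^2/2})}=\frac{1+\sqrt{(1-2w^2)^+}}{2}\;F_{\mathrm{TW}}\Big(2^{1/3}N^{2/3}(1-\sqrt2\,w)\Big)+o(1).$$

The ratio tends to $1$ if and only if $w\to0$. For fixed $0<w<1/\sqrt2$ we obtain the precise large deviation formula
$$\Pr(W_2>w)\sim\frac{1+\sqrt{1-2w^2}}{2}\,eN\,e^{-N^2w^2/2}.$$
The first factor arises as the geometric mean of the density $1+\sqrt2\,w\cos\theta$. For fixed $w>1/\sqrt2$, the theorem says only that the ratio tends to zero. We do not treat the orthogonal and symplectic groups.

Theorem 1 rests on the fact that $W_2^2$ is a convex quadratic function of the ordered eigenangles. Tilting the Haar measure towards small values of $W_2$ destroys the determinantal structure, but preserves log-concavity. We use this to remove the tilt from the low frequencies by integration by parts, and we treat the high frequencies by cumulants. For Theorem 2 we tilt by the trace instead, which preserves the determinantal structure.

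The closest earlier results on the tails concern large values. Meckes and Meckes [16] proved $\Pr(W_2\ge C\sqrt{\log N}/N+t)\le e^{-cN^2t^2}$. The large deviation principle of Hiai and Petz [13] describes upper tail probabilities at fixed $w$ up to a factor $e^{o(N^2)}$. We know of no earlier lower tail asymptotics beyond (1). The threshold $1/\sqrt2$ comes from the Gross–Witten transition [12]. Its role in matrix integrals with a potential quadratic in the traces was studied in the physics literature by Liu [15].

Several of our tools are established ones. The Brascamp–Lieb inequality and related convexity arguments were applied to one-dimensional gases in [6, 7, 17]. The integration by parts identities are the loop equations used by Johansson [14], and the cumulant expansions follow Soshnikov [18] and [1].

## 2. Preliminaries

### 2.1. Reduction to traces

The law of $W_2$ is the same for the two groups [4, Lemma 3], so we work with $\mathrm U(N)$ and assume that $N$ is large. Implied constants are universal, except that they may depend on a fixed order of a moment and on an arbitrary $\varepsilon>0$.

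Let $z_j=e^{i\theta_j}$ be the eigenvalues. Put $\theta_{jl}=\theta_j-\theta_l$ and $p_k=\operatorname{Tr}A^k$ for $k\in\mathbb Z$. We recall from [4] that
$$S:=\frac{N^2}{2}W_2^2=\sum_{k\ge1}\frac{|p_k|^2}{k^2},\qquad \mathbb E|p_k|^2=\min\{k,N\}\quad(k\ge1).\tag{2}$$
With $\gamma$ denoting Euler's constant, we also have
$$\sum_{k\ge1}\frac{\min\{k,n\}}{k^2}=\log n+\gamma+1+O(1/n).\tag{3}$$

### 2.2. Cumulants

Consider a determinantal point process on the circle whose kernel is an orthogonal projection $\Pi$ of rank $N$. The eigenvalues of $A$ are an example. We have
$$\log\mathbb E\, e^{\sum_jg(z_j)}=\operatorname{Tr}\log\big(I+\Pi(e^g-1)\Pi\big)$$
for small $g$. Expanding the logarithm writes a joint cumulant of $n$ power sums as a sum over the ordered partitions of $\{1,\dots,n\}$. There are at most $n^n$ of these, and each term has modulus at most $N$. Hence
$$|\kappa(p_{k_1},\dots,p_{k_n})|\le n^nN.\tag{4}$$

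### 2.3. Integration by parts

Let $V=\sum_{k\ge1}w_k|p_k|^2/k^2$, where the real weights $w_k=w_{-k}$ are constant for large $k$. This is a Lipschitz function of the angles. Write $\mathbb E_V\Phi=\mathbb E(\Phi e^{-V})/\mathbb Ee^{-V}$. For $k\ge1$, let
$$D_k=i\sum_jz_j^k\partial_{\theta_j},\qquad q_k=\sum_{a=1}^{k-1}p_ap_{k-a}.$$
Then $D_kp_m=-mp_{m+k}$, and the conjugate vector field satisfies $\bar D_kp_m=mp_{m-k}$.

The Haar density of the angles is proportional to $e^{-H}$, where $H=-\sum_{j\ne l}\log|z_j-z_l|$, and
$$D_kH=\frac12\sum_{j\ne l}(z_j+z_l)\frac{z_j^k-z_l^k}{z_j-z_l}=(N-k)p_k+q_k.$$
The divergence of $D_k$ is $-kp_k$. Therefore every Lipschitz function $\Phi$ satisfies
$$\mathbb E_V(D_k\Phi)=\mathbb E_V\big(\Phi\,(Np_k+q_k+D_kV)\big).\tag{5}$$
For distinct eigenvalues, $D_kV=\sum_{a\ne0}w_ap_ap_{k-a}/a$, summed symmetrically. Separating the term $a=k$ and symmetrizing the others gives
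$$D_kV=\frac{Nw_k}{k}p_k+R_k,\qquad R_k=\frac12\sum_{\substack{a+b=k\\ab\ne0}}(bw_a+aw_b)\frac{p_ap_b}{ab}.\tag{6}$$

## 3. Asymptotic formulas for the Laplace transform

If (1) were exact, then $\mathbb Ee^{-TS}$ would equal $\Gamma(1+T)(eN)^{-T}$. In this section we estimate the logarithm of the ratio,
$$\Theta(T)=\log\frac{\mathbb Ee^{-TS}}{\Gamma(1+T)(eN)^{-T}}.$$

**Theorem 3.** *(i) Uniformly in $1\le T\le N^{1/2+\delta}$, we have $\Theta(T)=-4T^2/(3N)+o(1)$.*

*(ii) There is a universal $c>0$ such that $|\Theta(T)|\ll T(T/N)^{1/3}$ for $1\le T\le cN$.*

Fix a smooth even function $\chi$ that equals $1$ on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes on $[2,\infty)$. Given an integer $1\le L\le N/2$, put
$$\chi_k=\chi(k/L),\qquad F=\sum_{k\ge1}(1-\chi_k)\frac{|p_k|^2}{k^2}.$$

### 3.1. Convexity

Label the angles counterclockwise, starting from a uniformly chosen one, with $\theta_{j+N}=\theta_j+2\pi$. Define $u_j$ by requiring that $N\theta_j/(2\pi)-j-u_j$ be independent of $j$ and that $\sum_{j=1}^Nu_j=0$. The vector $u$ is an affine image of the vector of gaps, and ranges over a simplex. Under $\mathbb E_V$ its density is proportional to $e^{-H-V}$. Cyclic symmetry gives $\mathbb E_Vu_j=0$.

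The function
$$h(\theta)=\sum_{k\ne0}\frac{p_k}{ik}e^{-ik\theta}$$
has mean zero and slope $N$. It jumps from $h(\theta_j)+\pi$ to $h(\theta_j)-\pi$ at each $\theta_j$. In particular, $h(\theta_j)-2\pi u_j$ is independent of $j$. Composing $h$ with an antiderivative of a continuous function $\psi$, and going once around the circle, gives
$$\int_0^{2\pi}\psi(h(\theta))\,d\theta=\frac1N\sum_j\int_{-\pi}^{\pi}\psi(h(\theta_j)+y)\,dy.\tag{7}$$
The choice $\psi(y)=y$ shows that $h(\theta_j)=2\pi u_j$. The choice $\psi(y)=y^2$ then shows that
$$S=\frac{\pi^2}{6}+\frac{2\pi^2}{N}\sum_ju_j^2.\tag{8}$$

**Lemma 4.** *There is a universal $0<c_0<1$ with the following property. Let $V=tS+sF$, where $t\ge0$ and $|s|\le c_0L$, and put $\Lambda^2=\log(2+N/(1+t))$. For every fixed $m\ge1$ and every $\theta$,*
$$\mathbb E_V|h(\theta)|^m\ll\Lambda^m,\qquad \mathbb E_V\|h\|_\infty^m\ll N^\varepsilon,\qquad \operatorname{Var}_VF\ll N^2/L^3.$$

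**Proof.** We have $F=\sum_{j,l}f(\theta_{jl})$, where $f(\theta)=\sum_{k\ge1}(1-\chi_k)k^{-2}\cos k\theta$. On $(0,2\pi)$, the function $\sum_{k\ge1}k^{-2}\cos k\theta$ has second derivative $1/2$, so $f''(\theta)=\frac12\sum_{k\in\mathbb Z}\chi_ke^{ik\theta}$. Poisson summation and $f'(\pi)=0$ give
$$|f''(\theta)|\ll L(1+L\|\theta\|)^{-3},\qquad |f'(\theta)|\ll(1+L\|\theta\|)^{-2},$$
where $\|\theta\|$ is the distance from $2\pi\mathbb Z$.

The pair potential of $H$ has second derivative $1/(4\sin^2(\theta/2))$. For small $c_0$, the Hessian of $H+V$ in the variable $u$ is therefore at least a constant times the quadratic form
$$v\mapsto\sum_{j\ne l}\Big(\frac1{N^2\sin^2(\theta_{jl}/2)}+\frac t{N^2}\Big)(v_j-v_l)^2.$$
The Brascamp–Lieb inequality [8] states that $\operatorname{Var}\Phi\le\mathbb E\langle\mathrm{Hess}^{-1}\nabla\Phi,\nabla\Phi\rangle$ for a density $e^{-H-V}$ with positive definite Hessian on a convex domain. Suppose that the derivative of $\Phi$ in the direction $v$ is $\sum_{j\ne l}a_{jl}(v_j-v_l)$. The Cauchy–Schwarz inequality then gives
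$$\operatorname{Var}_V\Phi\ll\mathbb E_V\sum_{j\ne l}a_{jl}^2\min\{N^2\sin^2(\theta_{jl}/2),\,N^2/t\}.\tag{9}$$

We also use Borell's lemma: a real random variable $Y$ with a log-concave density satisfies $\mathbb E|Y|^m\ll(\mathbb E|Y|)^m$. The variable $\theta_{j+d}-\theta_j$ is positive and log-concave, with mean $2\pi d/N$. Thus $\mathbb E_VN^2\sin^2(\theta_{jl}/2)\ll d_{jl}^2$, where $d_{jl}$ is the cyclic distance between the indices.

Consider the deterministic form
$$\mathcal Q(v,v)=\sum_{j\ne l}(d_{jl}^{-2}+tN^{-2})(v_j-v_l)^2.$$
By (9), every linear function $\Phi(u)=\mathcal Q(y,u)$ has variance $O(\mathcal Q(y,y))$. The form is circulant, and its eigenvalue at frequency $1\le|k|\le N/2$ is $\gg(|k|+t)/N$. Consequently,
$$\mathbb E_Vu_j^2\ll\sum_{k\le N/2}\frac1{k+t}\ll\Lambda^2,\qquad \mathbb E_V(u_{j+d}-u_j)^2\ll\sum_{k\le N/2}\frac{\min\{1,kd/N\}^2}{k}\ll\log(2d).$$

Borell's lemma, (7) and rotation invariance give the first claim. The second follows from $\|h\|_\infty\le2\pi\max_j|u_j|+\pi$ by taking high moments. Finally, (9) and Chebyshev's inequality for the event $|u_{j+d}-u_j|>d/2$ yield
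$$\operatorname{Var}_VF\ll\frac1{L^2}\,\mathbb E_V\sum_{j\ne l}(1+L\|\theta_{jl}\|)^{-2}\ll\frac N{L^2}\sum_{d\le N/2}\Big(\frac1{(1+Ld/N)^2}+\frac{\log(2d)}{d^2}\Big)\ll\frac{N^2}{L^3}.\qquad\square$$

### 3.2. Low frequencies

In this subsection, $1\le T\le c_0L$, $0\le t\le T$, and
$$V=tS+(T-t)F,\qquad\text{that is,}\qquad w_k=T-(T-t)\chi_k.$$
Let $P_\pm(x)=\sum_{k\ge1}p_{\pm k}x^k$. Each of these is the integral of $h$ against a kernel of $L^1$ norm at most $1/(1-|x|^2)$. By Lemma 4,
$$\mathbb E_V|P_\pm(x)|^m\ll(K\Lambda)^m\qquad\text{if }|x|\le1-1/K.\tag{10}$$

We first compare the correlation functions under $\mathbb E_V$ and $\mathbb E$. For $K\ge2$, define
$$\Delta_m(K)=K^{-m}\sup\big|(\mathbb E_V-\mathbb E)\,P_\pm(x_1)\cdots P_\pm(x_m)\big|,$$
with the supremum over all signs and all $|x_i|\le1-1/K$. Set $\Delta_0=\Delta_{-1}=0$.

**Lemma 5.** *For all fixed $m\ge1$ and $n\ge0$, we have $\Delta_m(K)\ll_{m,n} N^\varepsilon\big(T/K+(K/N)^n\big)$.*

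**Proof.** If $n=0$ or $K\ge N$, the claim follows from (10) and its version for $V=0$. Let $K<N$. By conjugation we may assume that the product is $P_+(x)\Phi$, where $\Phi$ has $m-1$ factors. With $D(x)=\sum_{k\ge1}x^kD_k$, equation (5) reads
$$N\,\mathbb E_V(P_+(x)\Phi)=\mathbb E_V(D(x)\Phi)-\mathbb E_V(P_+(x)^2\Phi)-\mathbb E_V(\Phi\,D(x)V).\tag{11}$$

Put $M=\|h\|_\infty\ge\pi$. The multiplier $\chi_k$ has a kernel of bounded $L^1$ norm, so $|\partial_{\theta_j}V|\ll TM$. An arc of length $1/K$ contains $O(N/K+M)$ eigenvalues. Therefore
$$|D(x)V|\ll TM\sum_j|1-xz_j|^{-1}\ll TNM^2\log N,$$
and the last term of (11) is $O(N^{1+\varepsilon}TK^{m-1})$.

Summing geometric series gives
$$D(x)P_+(y)=-y\,\partial_y\frac{yP_+(x)-xP_+(y)}{x-y},\qquad D(x)P_-(y)=y\,\partial_y\frac{xy\,(N+P_+(x)+P_-(y))}{1-xy}.$$
Insert these into (11) by the product rule, and subtract the same equation with $V=0$. The differences of the expectations are holomorphic in each variable. We bound their derivatives and divided differences by Cauchy's estimates on the disk of radius $1-1/(2K)$, and use $|1-xy|\ge1/K$. After dividing by $NK^m$, we obtain
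$$\Delta_m(K)\ll\Delta_{m-2}(K)+\frac KN\big(\Delta_{m+1}(K)+\Delta_{m-1}(2K)\big)+N^\varepsilon\frac TK.$$
The claim follows by induction on $n$ and, for each $n$, by induction on $m$. $\square$

**Lemma 6.** *We have*
$$\mathbb E_V(S-F)=\sum_{k\ge1}\frac{\chi_k}{k+w_k}+O\Big(\frac{\Lambda^4L^2}{N^2}\Big).$$
*If $L\le2N^{1-3\delta}$, then the error term is also $O(N^{\varepsilon-2}TL)$.*

**Proof.** Put $Q_k=q_k+R_k$ and $B_k=N(1+w_k/k)p_k+Q_k$. By (5) and (6), we have $\mathbb E_V(\bar B_k\Phi)=\mathbb E_V(\bar D_k\Phi)$.

Write $V=\sum_{j,l}\phi(\theta_{jl})$. Then $D_kV=i\sum_{j\ne l}\phi'(\theta_{jl})(z_j^k-z_l^k)$ is Lipschitz, so we may take $\Phi=Q_k$ as well as $\Phi=p_k$. Expanding $|B_k-Q_k|^2$ gives the exact identity
$$\frac{\mathbb E_V|p_k|^2}{k^2}-\frac1{k+w_k}=\frac{e_k}{N^2(k+w_k)^2},\qquad e_k=\mathbb E_V\big(|Q_k|^2-\operatorname{Re}\bar D_kQ_k\big).\tag{12}$$
We estimate the partial sums of $e_k$ up to $K\le2L$.

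**The size of $R_k$.** If $a+b=k\le2L$, then
$$\frac{b\chi_a+a\chi_b}{k}=\chi_a+\frac aL\,\chi\Big(\frac a{4L}\Big)\int_0^1\chi'\Big(\frac{yb-(1-y)a}{L}\Big)\,dy.$$
Writing $\chi'$ as a Fourier integral separates $a$ from $b$. By (6), the numbers $R_k/k$ with $k\le 2L$ are thus Fourier coefficients of a superposition of products $(\nu_1*h)(\nu_2*h)$. The superposition has total weight $O(T)$, and the measures $\nu_1,\nu_2$ have bounded total variation. Parseval's formula gives
$$\mathbb E_V\sum_{k\le2L}\frac{|R_k|^2}{k^2}\ll T^2\,\mathbb E_V\|h\|_4^4\ll T^2\Lambda^4.$$

**The derivative of $R_k$.** Since $\bar D_kz_j^k=k$, we have $\bar D_kD_kV=\sum_{j\ne l}\phi''(\theta_{jl})|z_j^k-z_l^k|^2$. Here $\phi''=t/2+(T-t)f''$. Expanding and subtracting $\bar D_k(Nw_kp_k/k)=N^2w_k$ leads to
$$\bar D_kR_k=-t|p_k|^2+(T-t)\sum_{a\ge1}(2\chi_a-\chi_{a+k}-\chi_{a-k})|p_a|^2.$$
The second differences are $O(k^2/L^2)$ and vanish for $a>4L$. Hence $|\bar D_kR_k|\ll Tk^2S$, and $\mathbb E_VS\ll\Lambda^2$ by Lemma 4.

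**The terms containing $q_k$.** We have $\sum_kq_kx^k=P_+(x)^2$, so (10) gives $\mathbb E_V\sum_{k\le K}|q_k|^2\ll K^4\Lambda^4$. Combining this with the previous two estimates,
$$\sum_{k\le K}e_k=\mathbb E_V\mathcal E_K+O\big((TK^3+T^2K^2)\Lambda^4\big),\tag{13}$$
where
$$\mathcal E_K=\sum_{k\le K}\big(|q_k|^2-\bar D_kq_k\big)=\sum_{k\le K}\Big(|q_k|^2-2\sum_{a=1}^{k-1}(k-a)|p_a|^2\Big).$$
Clearly $\mathbb E_V|\mathcal E_K|\ll K^4\Lambda^4$.

Now let $L\le2N^{1-3\delta}$ and $2\le K\le 2L$. Lemma 5 with a large $n$ gives $\Delta_2(K)+\Delta_4(K)\ll N^\varepsilon T/K$. Equation (12) with $V=0$, together with (2), shows that $\mathbb E\mathcal E_K=0$. By rotation invariance,
$$\sum_k(xy)^k(\mathbb E_V-\mathbb E)|q_k|^2=(\mathbb E_V-\mathbb E)\,P_+(x)^2P_-(y)^2,$$
and similarly for $|p_k|^2$. If a power series is bounded by $C$ on the circle of radius $(1-1/K)^2$, then Cauchy's formula bounds the partial sums of its coefficients, up to any index at most $K$, by $O(C\log K)$. Thus
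$$|\mathbb E_V\mathcal E_K|\ll K^4\big(\Delta_4(K)+\Delta_2(K)\big)\log K\ll N^\varepsilon TK^3.$$

Finally, the weights $\chi_k/(k+w_k)^2$ are nonincreasing, are at most $k^{-2}$, and vanish for $k\ge2L$. Multiply (12) by $\chi_k$ and sum by parts, grouping $K$ into dyadic blocks. Since $T\le L$, formula (13) and the two bounds for $\mathbb E_V\mathcal E_K$ give the two claims. $\square$

### 3.3. High frequencies

**Lemma 7.** *Under the Haar measure, the cumulants of $F$ satisfy $|\kappa_m(F)|\le(2m)^{4m}L\,(N/L^2)^m$ for all $m\ge2$.*

**Proof.** By the Leonov–Shiryaev formula, $\kappa(|p_{k_1}|^2,\dots,|p_{k_m}|^2)$ is a sum over partitions of the $2m$ factors $p_{\pm k_i}$. Each term is the product of the cumulants of the blocks. Regard the blocks as vertices, and join the block of $p_{k_i}$ to that of $p_{-k_i}$ by an edge. Only connected graphs occur, and there are at most $(2m)^{2m}$ partitions.

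By rotation invariance, the indices in each block must sum to zero. In particular there are no singletons, so the number $v$ of blocks is at most $m$. By (4), the product of the cumulants is at most $(2m)^{2m}N^v$ in modulus.

The indices on the $v-1$ edges of a spanning tree are determined by the other indices. Summing against $\prod_ik_i^{-2}$ over $k_i>L$ therefore gives a factor of at most $L^{-2(v-1)}L^{-(m-v+1)}$. It remains to note that $N^vL^{1-v-m}\le L(N/L^2)^m$. $\square$

**Proof of Theorem 3.** Assume that $3T\le c_0L$. For $V=tS+(T-t)F$ we have $\partial_t\log\mathbb Ee^{-V}=-\mathbb E_V(S-F)$. Integrating Lemma 6 over $0\le t\le T$ gives
$$\log\mathbb Ee^{-TS}=\log\mathbb Ee^{-TF}-\sum_{k\ge1}\log\frac{k+T}{k+T(1-\chi_k)}+\mathrm{Err},$$
where $\mathrm{Err}$ is the integrated error term. We use (2), (3), the identity $\mathbb E(S-F)=\sum_k\chi_k/k$, and the Weierstrass product
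$$\log\Gamma(1+T)+\gamma T=\sum_{k\ge1}\big(T/k-\log(1+T/k)\big).$$
These yield
$$\Theta(T)=\log\mathbb Ee^{-T(F-\mathbb EF)}-\frac{T^2}2\sum_{k\ge1}\frac{(1-\chi_k)^2}{k^2}+O\Big(\frac{T^3}{L^2}+\frac TN\Big)+\mathrm{Err}.\tag{14}$$
Integrating the variance bound of Lemma 4, with $t=0$, twice in $s$ shows that
$$\big|\mathbb Ee^{\zeta(F-\mathbb EF)}\big|\le\exp\big(O(T^2N^2/L^3)\big)\qquad(\zeta\in\mathbb C,\ |\zeta|\le3T).\tag{15}$$

For (ii), let $\tau=T/N$ and $L=\lceil N\tau^{1/5}\rceil$, which is admissible when $\tau$ is small. The first term of (14) is nonnegative by Jensen's inequality, and is $O(T\tau^{2/5})$ by (15). The first estimate of Lemma 6 gives $|\mathrm{Err}|\ll T\tau^{2/5}\log^2(1/\tau)$. The remaining terms are smaller.

For (i), let $L=\lceil N^{1-3\delta}\rceil$ and $n=\lceil N^{12\delta}\rceil$. The second estimate of Lemma 6 gives $|\mathrm{Err}|\ll N^{\varepsilon-\delta}$, and the $O$-term in (14) is $o(1)$. By Lemma 7, for $|\zeta|\le3T$,
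$$\sum_{m=3}^n\frac{|\kappa_m(F)\zeta^m|}{m!}\le N\sum_{m=3}^n\big(CN^{-1/2+43\delta}\big)^m=o(1).$$
Consider the entire function
$$\mathbb Ee^{\zeta(F-\mathbb EF)}\exp\Big(-\sum_{m=2}^n\frac{\kappa_m(F)\zeta^m}{m!}\Big)-1.$$
It vanishes to order greater than $n$ at $0$. By (15) and Lemma 4, its modulus is at most $\exp(O(N^{11\delta}))$ on $|\zeta|\le3T$. The Schwarz lemma bounds it at $\zeta=-T$ by $3^{-n}\exp(O(N^{11\delta}))=o(1)$. The first term of (14) is therefore $\frac12T^2\operatorname{Var}F+o(1)$.

In the Appendix we show that
$$\operatorname{Var}F=\sum_{k\ge1}\frac{(1-\chi_k)^2}{k^2}-\frac8{3N}+O\Big(\frac{L+\log N}{N^2}\Big).\tag{16}$$
Substituting this into (14) proves (i). $\square$

## 4. The lower tail

Log-concavity lets us invert the Laplace transform using only real values of $T$.

**Proof of Theorem 1.** Let $G(y)=\Pr(S\le y)$, and put $y=x/2$ and $T=Ne^{1-y}$.

(i) We may argue along subsequences. If $T$ is bounded, the claim follows from (1). Assume that $T\to\infty$, and note that $T\le eN^{(1+\delta)/2}$.

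The vector $u$ has a log-concave density, and $S$ is convex by (8). Marginals of log-concave functions are log-concave by Prékopa's theorem, so $G$ is log-concave. Since $\int G(y')e^{-Ty'}dy'=\mathbb Ee^{-TS}/T$, the function
$$g_N(s)=\frac{T^{T-1/2}}{\Gamma(T)e^{\Theta(T)}}\,G\Big(y+\frac s{\sqrt T}\Big)e^{-s\sqrt T}$$
is a log-concave probability density. For fixed real $\lambda$, Theorem 3 (i) and Stirling's formula give
$$\int g_N(s)e^{-\lambda s}ds=T^{-\lambda\sqrt T}\,\frac{\Gamma(T+\lambda\sqrt T)}{\Gamma(T)}\,e^{\Theta(T+\lambda\sqrt T)-\Theta(T)}\longrightarrow e^{\lambda^2/2},$$
because $T^{3/2}/N\to0$. Thus $g_N$ converges weakly to the standard Gaussian density.

Log-concave densities that converge weakly to a continuous density converge uniformly [9, Proposition 2]. Hence $g_N(0)\to(2\pi)^{-1/2}$. By Stirling's formula this says that $G(y)\sim e^{-T+\Theta(T)}$, as required.

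(ii) Now $T\to\infty$ and $T=o(N)$. By Theorem 3 (ii), for fixed $\lambda>0$,
$$\log\mathbb Ee^{-\lambda T(S-y)}=T\big(\lambda\log\lambda-\lambda+o(1)\big).$$
Markov's inequality with $\lambda=1$ gives $\log G(y)\le-T+o(T)$.

Next fix $\lambda>1$. The same formula at neighbouring values of $\lambda$ shows that $S-y\to-\log\lambda<0$ in probability under the measure tilted by $e^{-\lambda TS}$. Undoing the tilt gives $\log G(y)\ge-\lambda T+o(T)$. Letting $\lambda\downarrow1$ finishes the proof. $\square$

## 5. The upper tail

Let $L^2_+$ and $L^2_-$ be the closed spans of $\{z^n:n\ge0\}$ and $\{z^n:n<0\}$ in $L^2(\lambda_{\mathbb T})$, with orthogonal projections $\Pi_\pm$. For a function $b$ on the circle, let $H_b=\Pi_-b\,\Pi_+$. We need two known results.

**Theorem 8** (Geronimo–Case [10], Borodin–Okounkov [5]). *Let $v(z)=\sum_{k\ge1}v_kz^k$ be a polynomial, and let $b=z^Ne^{v-\bar v}$ on the circle. Then*
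$$\mathbb E\exp\Big(2\operatorname{Re}\sum_kv_kp_k\Big)=\exp\Big(\sum_kk|v_k|^2\Big)\det(I-H_b^*H_b).$$

Since $|b|=1$, the determinant lies in $[0,1]$.

**Theorem 9** (Gessel [11], Baik–Deift–Johansson [2]). *Let $\omega=\mathbb E\,e^{2r\operatorname{Re}p_1-r^2}$. As $r\to\infty$, uniformly in $N$,*
$$\omega=F_{\mathrm{TW}}\big((N-2r)/r^{1/3}\big)+o(1).$$

Indeed, $\omega$ is the probability that a random permutation of Poisson($r^2$) size has no increasing subsequence longer than $N$. The uniformity follows from the continuity of $F_{\mathrm{TW}}$.

### 5.1. Tilting by the trace

For $r\ge0$, define a measure of total mass $\omega\le1$ by $\mathbb Q[\Phi]=\mathbb E(\Phi\,e^{2r\operatorname{Re}p_1-r^2})$. Let $\tilde p_1=p_1-r$, and $\tilde p_k=p_k$ for $k\ge2$. From now on,
$$b=z^Ne^{r(z-1/z)}=\sum_nb_nz^n,\qquad \Sigma=S-|p_1|^2-\log(eN).$$
With $\sigma=e^{v-\bar v}$, Theorem 8 gives
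$$\mathbb Q\big[e^{2\operatorname{Re}\sum v_k\tilde p_k}\big]=e^{\sum k|v_k|^2}\det(I-H_{\sigma b}^*H_{\sigma b})\le e^{\sum k|v_k|^2}.\tag{17}$$
Average this over independent centered complex Gaussians $v_k$ of variance $s_k/k$. For finitely many $s_k\in[0,1)$, we get
$$\mathbb Q\big[e^{\sum s_k|\tilde p_k|^2/k}\big]\le\prod_k(1-s_k)^{-1}.\tag{18}$$

**Lemma 10.** *Uniformly in $r\ge0$ and $0\le s<1$, we have $\mathbb Q\big[\exp(s|\tilde p_1|^2+\frac74\Sigma)\big]\ll(1-s)^{-1}$.*

**Proof.** We use the classical majorant argument. Since the Fejér kernel is nonnegative, every integer $m$ satisfies
$$\sum_{|k|<N}(1-|k|/N)|p_{m+k}|^2\le\sum_{|k|<N}|p_k|^2.$$
Summing over blocks of length $N$ gives $\sum_{k>N}|p_k|^2/k^2\le C+CN^{-2}\sum_{k=2}^N|p_k|^2$. Now apply (18) with $s_1=s$ and $s_k=\frac74(1/k+Ck/N^2)$ for $2\le k\le N$. The product over $k\ge2$ is $O(N^{7/4})$. $\square$

Write $C_a=\frac12\big(1+\sqrt{(1-a^2)^+}\big)$, and let $Z_k$ be independent standard complex Gaussians.

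**Lemma 11.** *Assume that $N,r\to\infty$, that $2r/N\to a$, and that $\omega$ has a positive limit. Then $a\le1$. Under $\mathbb Q/\omega$, the pair $(\tilde p_1,\Sigma)$ converges in distribution to $(Z_1,\Sigma_\infty)$, where*
$$\Sigma_\infty=\sum_{k\ge2}\frac{|Z_k|^2-1}{k}+\gamma-1+\log C_a.$$
*Moreover, $\mathbb Ee^{\Sigma_\infty}=C_a$.*

**Proof.** Theorem 9 gives $a\le1$. The last claim follows from $\prod_{k\ge2}(1-1/k)^{-1}e^{-1/k}=e^{1-\gamma}$. Write $\mathbb E'$ for expectation under $\mathbb Q/\omega$. In this proof, variances and cumulants refer to this measure, and constants may depend on $\lim\omega$. From $\omega=\det(I-H_b^*H_b)$ we get $\|H_b\|<1$ and $\|H_b\|_{\mathrm{HS}}^2\le\log(1/\omega)\ll1$.

**Step 1: the coefficients of $b$.** The probability measure $\sum_n|b_n|^2\delta_{n/N}$ has characteristic function
$$\xi\mapsto\int b(ze^{i\xi/N})\overline{b(z)}\,d\lambda_{\mathbb T}(z).$$
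It therefore converges weakly to the law of $1+a\cos\theta$, with $\theta$ uniform. In terms of Bessel functions, $b_n=J_{n-N}(2r)$. The classical bound $J_\nu(y)^2\ll\nu^{-1/2}(1+|\nu-y|)^{-1/2}$, valid for $\nu\ge1$ and $y>0$, gives
$$\sum_{|n|\le m}|b_n|^2\ll(m/N)^{1/2}\qquad(m\ge1).\tag{19}$$

**Step 2: fixed frequencies.** For fixed $m$, we have $\|\Pi_+\bar bz^m\|^2=\sum_{n\le m}|b_n|^2\to0$, since the limit in Step 1 has no mass on $(-\infty,0]$. Thus $\Pi_+\bar b\to0$ strongly. For a fixed polynomial $v$, the commutator $[\Pi_-,\sigma]$ is Hilbert–Schmidt. Hence
$$\|H_{\sigma b}-\sigma H_b\|_{\mathrm{HS}}=\|[\Pi_-,\sigma]\,b\,\Pi_+\|_{\mathrm{HS}}\to0.$$
It follows that $H_{\sigma b}^*H_{\sigma b}-H_b^*H_b\to0$ in trace norm, so the determinant in (17) is $\omega+o(1)$. Therefore $(\tilde p_k)_{k\le K}$ converges in distribution to $(\sqrt kZ_k)_{k\le K}$ for every fixed $K$.

**Step 3: the mean of the remaining frequencies.** Under $\mathbb Q/\omega$ the eigenvalues form a determinantal process. Its kernel is the projection $\Pi$ onto
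$$e^{rz}\operatorname{span}\{1,\dots,z^{N-1}\}=L^2_+\cap bL^2_-.$$
Define $\mathcal J:L^2_-\oplus L^2_+\to L^2$ by $\mathcal J(g_1,g_2)=g_1+bg_2$. The only nonzero blocks of $\mathcal J^*\mathcal J-I$ are $H_b$ and $H_b^*$. So $\mathcal J$ is bounded below, and the projection onto its range is $I-\Pi$. Also, $\mathcal J\mathcal J^*=\Pi_-+b\Pi_+\bar b$. By the polar decomposition of $\mathcal J$,
$$\|\Pi-(\Pi_+-b\Pi_+\bar b)\|_{\mathrm{HS}}=\|\mathcal J^*\mathcal J-I\|_{\mathrm{HS}}\ll1.$$

The operator $\Pi_+-b\Pi_+\bar b$ has kernel $(1-b(z)\overline{b(\zeta)})/(1-z\bar\zeta)$. By Parseval's formula,
$$\frac12\iint\frac{|z^k-\zeta^k|^2\,|b(z)-b(\zeta)|^2}{|z-\zeta|^2}\,d\lambda_{\mathbb T}(z)\,d\lambda_{\mathbb T}(\zeta)=\sum_n|b_n|^2\min\{k,|n|\}=:\nu_k.$$
Since $\operatorname{Var}p_k=\frac12\|[\Pi,z^k]\|_{\mathrm{HS}}^2$, we conclude that $\operatorname{Var}p_k=\nu_k+O(\sqrt k)$. Jensen's inequality in (17) gives
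$$\sum_{k\ge2}|\mathbb E'p_k|^2/k\le\log(1/\omega)\ll1.\tag{20}$$

By (19), we have $\nu_k=k\big(1+O(\sqrt{k/N})\big)$. The same bound and $\sum_nn^2|b_n|^2=N^2+2r^2$ make $\log(|n|/N)$ uniformly integrable against $|b_n|^2$ on $n\ne0$. The mean of $\log(1+a\cos\theta)$ is $\log C_a$. Thus (3) and Step 1 give, for fixed $K\ge4$,
$$\mathbb E'\sum_{k>K}\frac{|p_k|^2}{k^2}=\log(eN)+\gamma+\log C_a-\sum_{k\le K}\frac1k+O(K^{-1/2})+o(1).\tag{21}$$

**Step 4: concentration.** Let $L=\lfloor N^{3/4}\rfloor$. Split the sum in (21) as $Y_1+Y_2$, according to $k\le L$ or $k>L$.

Put $\mu=\sum_{K<k\le L}1/k$. Step 3 gives $\mathbb E'Y_1=\mu+O(K^{-1/2})+o(1)$. Formula (18) with $s_k=\sqrt K/k$ gives $\mathbb E'e^{\sqrt K(Y_1-\mu)}\ll1$, and hence $\mathbb E'(Y_1-\mu)^+\ll K^{-1/2}$. Together these show that $\mathbb E'|Y_1-\mathbb E'Y_1|\ll K^{-1/2}+o(1)$.

By (20) and the Cauchy–Schwarz inequality, centering each $p_k$ changes $Y_2$ by $O(\sqrt{(\log N)/L})$ in $L^1$. After this change, its variance is
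$$\sum_{k,l>L}\frac{\kappa(p_k,p_{-k},p_l,p_{-l})+|\kappa(p_k,p_l)|^2+|\kappa(p_k,p_{-l})|^2}{k^2l^2}.$$
Formula (17) implies $\operatorname{Var}\sum_lc_lp_l\ll\sum_l|l||c_l|^2$. By duality,
$$\sum_{l\ne0}|\kappa(p_k,p_l)|^2/|l|\ll\operatorname{Var}p_k\ll N.$$
Together with (4), this bounds the variance by $O(N/L^2)=o(1)$.

Combining Steps 2–4, and letting first $N\to\infty$ and then $K\to\infty$, proves the lemma. $\square$

### 5.2. Removing the tilt

Under $\mathbb Q$, the variable $S$ fluctuates on the scale $r$, while its tail probability changes on the scale $1$. We pass between the two scales with one more use of (5).

**Proof of Theorem 2.** We argue along subsequences of an arbitrary sequence $w=w_N$. If $N^2w^2/2-\log(eN)$ is bounded above, both sides tend to $1$ by (1). So assume that
$$r^2:=N^2w^2/2-\log(eN)\to\infty.$$
If $r>2N$, the probability is zero and the right side tends to zero. We may thus assume that $r\le2N$, $2r/N\to a$ and $\omega\to\omega_0$. Then $\sqrt2\,w\to a$, and the Tracy–Widom factor in the theorem tends to $\omega_0$ by Theorem 9. Put $\rho=|p_1|$ and $\tilde S=S-\log(eN)=\rho^2+\Sigma$. It remains to prove that
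$$e^{r^2}\Pr(\tilde S>r^2)\to\omega_0C_a.\tag{22}$$

Apply (5) with $V=0$, $k=1$ and $\Phi=\bar p_1\varphi(\tilde S)$, and compute $D_1S$ from (6). The real part reads
$$\mathbb E\big((\rho^2+\Xi)\varphi'(\tilde S)\big)=\mathbb E\big((\rho^2-1)\varphi(\tilde S)\big),\qquad \Xi=-\frac1N\operatorname{Re}\Big(\bar p_1\sum_{k\ge1}\frac{p_{k+1}\bar p_k}{k(k+1)}\Big).$$
Since $S$ has no atoms, we may take $\varphi(s)=\int_{y_1}^{y_2}e^y\mathbf 1_{\{s>y\}}dy$. In terms of $\Psi(y)=e^y\,\mathbb E\big((\rho^2-1)\mathbf 1_{\{\tilde S>y\}}\big)$, we obtain
$$\int_{y_1}^{y_2}\Psi(y)\,dy=\mathbb E\big((\rho^2+\Xi)e^{\tilde S}\mathbf 1_{\{y_1<\tilde S\le y_2\}}\big).\tag{23}$$
We also have $\varphi(s)=e^{y_2}\mathbf 1_{\{s>y_2\}}-e^{y_1}\mathbf 1_{\{s>y_1\}}+e^s\mathbf 1_{\{y_1<s\le y_2\}}$, and so
$$\Psi(y_2)-\Psi(y_1)=\mathbb E\big((1+\Xi)e^{\tilde S}\mathbf 1_{\{y_1<\tilde S\le y_2\}}\big).\tag{24}$$

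Let $\mathcal N=\{\tilde S>r^2,\ |\rho-r|>1\}$. On this event, either $\rho>r+1$, or $\rho<r-1$ and $\Sigma>2r-1$. Apply (18) in the first case and Lemma 10 in the second, both for the untilted measure and with $s_1=s=1-r^{-2}$. This gives
$$\mathbb E\big((1+\rho^2)\mathbf 1_{\mathcal N}\big)\ll r^4e^{-r^2-3r/2}.\tag{25}$$
In particular, (22) is equivalent to $\Psi(r^2)/r^2\to\omega_0C_a$.

Fix $0<\eta\le1/2$, and let $\mathcal I=\{r^2<\tilde S\le r^2+2\eta r\}$. On $\mathcal I$ we have $|\Xi|\le\rho S/N\ll r\rho$. By (25), the event $\mathcal N$ contributes $o(1)$ to (23) and (24) whenever $r^2\le y_1\le y_2\le r^2+2\eta r$. On $\mathcal I\setminus\mathcal N$ we have $\Sigma\le3r$, and thus
$$|\Xi|\le\frac\rho N\big(\rho|p_2|+\Sigma+\log(eN)\big)\ll r(1+|p_2|).$$

For rotation invariant $\Phi$, averaging over rotations gives $\mathbb E\Phi=e^{r^2}\mathbb Q[\Phi/I_0(2r\rho)]$, where $I_0(y)\sim e^y/\sqrt{2\pi y}$ is the modified Bessel function. If $\Phi$ is supported on $|\rho-r|\le1$, it follows that
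$$\mathbb E(\Phi e^{\tilde S})=2\sqrt\pi\,r\,\mathbb Q\big[(1+o(1))\,\Phi\,e^{(\rho-r)^2+\Sigma}\big],$$
with a uniform $o(1)$. By Lemma 10 and (18), the $\mathbb Q$-integrals of $e^{7\Sigma/4}$ and of every fixed power of $|p_2|$ are bounded. Therefore (23) gives
$$\frac1{2\eta r}\int_{r^2}^{r^2+2\eta r}\frac{\Psi(y)}{r^2}\,dy=\frac{\sqrt\pi}\eta\,\mathbb Q\big[e^{(\rho-r)^2+\Sigma}\mathbf 1_{\mathcal I\setminus\mathcal N}\big]+o(1).\tag{26}$$
Similarly, (24) and Hölder's inequality give
$$\sup_{r^2\le y\le r^2+2\eta r}\frac{|\Psi(y)-\Psi(r^2)|}{r^2}\ll\mathbb Q(\mathcal I)^{1/4}+o(1).\tag{27}$$

If $\omega_0=0$, both right sides tend to zero by Hölder's inequality, and (22) follows.

Let $\omega_0>0$. By Lemma 11, under $\mathbb Q/\omega$ the triple $\big(\rho-r,\ (\tilde S-r^2)/(2r),\ \Sigma\big)$ converges in distribution to $(\operatorname{Re}Z_1,\operatorname{Re}Z_1,\Sigma_\infty)$. The variable $\operatorname{Re}Z_1$ has density $e^{-y^2}/\sqrt\pi$ and is independent of $\Sigma_\infty$. By uniform integrability, the right side of (26) tends to $\omega_0\mathbb Ee^{\Sigma_\infty}=\omega_0C_a$. Also, $\limsup\mathbb Q(\mathcal I)\le\eta$. Hence (27) gives
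$$\limsup_{N\to\infty}\big|\Psi(r^2)/r^2-\omega_0C_a\big|\ll\eta^{1/4}.$$
Letting $\eta\to0$ proves (22). $\square$

## Appendix

We prove (16). The covariance formula of [1, Corollary 4.2], which also appears in the proof of [4, Theorem 4], can be written as
$$\operatorname{Cov}(|p_k|^2,|p_l|^2)=\mathbf 1_{\{k=l\}}\min\{k,N\}^2-\beta(k,l),$$
where $\beta(k,l)=\big(\min\{k,l\}-|\max\{k,l\}-N|\big)^+$. Since $2L\le N$, the first term contributes
$$\sum_{k\ge1}\frac{(1-\chi_k)^2}{k^2}-\sum_{k>N}\Big(\frac1{k^2}-\frac{N^2}{k^4}\Big)=\sum_{k\ge1}\frac{(1-\chi_k)^2}{k^2}-\frac2{3N}+O\Big(\frac1{N^2}\Big)$$
to $\operatorname{Var}F$.

If $k\le l$ and $\beta(k,l)\ne0$, then $\beta(k,l)\le k$, $|l-N|<k$ and $l\asymp\max\{k,N\}$. Hence the region $\min\{k,l\}\le2L$ contributes $O(L/N^2)$ to both the sum and the integral of $\beta(k,l)/(k^2l^2)$. This function has gradient $O(k^{-2}l^{-2})$, so replacing the remaining sum by an integral costs $O(N^{-2}\log N)$. The full integral is
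$$\frac2N\int_{1/2}^\infty\int_{|y-1|}^y\frac{x-|y-1|}{x^2y^2}\,dx\,dy=\frac2N\int_{-1}^1\big(|s|-1-\log|s|\big)\,ds=\frac2N,$$
where we substituted $s=1-1/y$. Since $2/3+2=8/3$, formula (16) follows.
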